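# Stochastic Approximation Beyond Nonexpansive Maps: When a Stable ODE Implies Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration

$$x^{k+1}=x^k+\gamma(k)\big(h(x^k)+w^k\big),$$

where $h$ is Lipschitz, the ODE $\dot x=h(x)$ is globally asymptotically stable, and $\{w^k\}$ is a martingale difference sequence whose conditional standard deviation is $O((1+\|x^k\|)^\theta)$, $0\le\theta\le1$. We determine exactly which Robbins–Monro stepsizes make these hypotheses sufficient for boundedness. Suppose that the Lipschitz constant of $h$ at infinity is at most $L_\infty$, and for nonincreasing stepsizes put $c=\limsup_k\sum_{j<k}\gamma(j)/\log k$. Then the iterates are bounded and convergent with probability 1 for all such problems if and only if $c<\infty$ and $2(1+\theta)cL_\infty<1$. No nonexpansiveness, scaling limit, or regular Lyapunov function is needed. For fields and noise of polynomial growth, it follows that an explicit damping factor makes the ODE method valid without a boundedness assumption for all stepsizes of order $1/k$. We extend sufficiency to asynchronous iterations with balanced updates and no delays, and to finite Markov data, including damped Q-learning with nonlinear approximation when its ODE is stable.

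**Key words.** stochastic approximation, ODE method, stability, shadowing, Q-learning

**AMS subject classifications.** 62L20, 37C50

## 1. Introduction

The ODE method of Ljung (1977) and Kushner and Clark (1978) analyzes the algorithm

$$x^{k+1}=x^k+\gamma(k)\big(h(x^k)+w^k\big),\qquad x^k\in\mathbb R^n,\tag{1}$$

through the differential equation

$$\dot x=h(x).\tag{2}$$

Its basic theorem is conditional: if (2) has a globally asymptotically stable equilibrium *and the iterates are bounded*, then they converge to it with probability 1 (w.p.1).

The general methods for proving boundedness ask for more structure. Abounadi, Bertsekas, and Borkar (2002), whose paper is our starting point, take $h(x)=T(x)-x$, where $T$ is an average of nonexpansive maps, and compare two runs driven by the same noise. Bravo and Cominetti (2024) treat nonexpansive maps with many fixed points. Borkar and Meyn (2000) require a stable scaling limit of $h$. Their criterion has been extended to Markov noise by Borkar et al. (2025) and Liu, Chen, and Zhang (2025), and to asynchronous iterations with general noise by Yu, Wan, and Sutton (2024). Vidyasagar (2023) uses a Lyapunov function of quadratic growth with bounded Hessian.

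These results do not say when extra structure is needed. Converse Lyapunov theorems do not settle the question, because the functions they produce have uncontrolled derivatives near infinity.

We answer the question in terms of the stepsizes and the size of the Jacobian near infinity. Define

$$t_k=\sum_{j<k}\gamma(j),\qquad S(r)=\sum_{k\ge0}\gamma(k)^2e^{2rt_k},\qquad \rho=\sup\{r\ge0:S(r)<\infty\}.\tag{3}$$

Thus $\rho=1/(2c)$ for stepsizes $c/k$, $\rho=\infty$ for $1/(k\log k)$, and $\rho=0$ for $k^{-p}$ with $1/2<p<1$. Suppose that, far from the origin, nearby solutions of (2) separate at exponential rate at most $a$ and approach each other at rate at most $b$, where $0\le a\le b$ (Definition 2.1). Suppose also that $h$ is Lipschitz and that the noise is a martingale difference sequence of size $O((1+\|x^k\|)^\theta)$, $0\le\theta\le1$. Our main result (Propositions 3.1 and 4.1) is that, for Robbins–Monro stepsizes, *global asymptotic stability of* (2) *implies boundedness of* (1) *for all such problems if and only if*

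$$\rho>b+\theta a.\tag{4}$$

Condition (4) places no restriction on the Jacobian in any bounded region. If the Jacobian vanishes at infinity, then all stepsizes of order $1/k$ are admissible, whatever the constant, although the Borkar–Meyn limit is then zero. Any field with polynomially bounded Jacobian can be brought into this class by an explicit damping factor (section 5). On the other hand, for each stepsize $k^{-p}$ with $1/2<p<1$, there is a globally asymptotically stable field in this class whose iterates diverge under bounded independent noise.

The sufficiency proof has three steps:

1. showing that the iterates grow no faster than about $e^{at_k}$, so that their local errors relative to (2) decay at a rate exceeding $b$;
2. solving (2) backward from distant iterates, to show that a run tending to infinity is shadowed by a solution tending to infinity;
3. concluding that every run returns to a bounded set infinitely often, which implies convergence.

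The argument is deterministic. We present it in that form in section 2 and verify its hypotheses almost surely in section 3. Section 4 proves necessity, and section 6 gives converses for individual fields.

The shadowing technique in step 2 is due to Hirsch (1994). Benaïm (1996) and Benaïm and Hirsch (1996) brought it to stochastic approximation, and Yu, Wan, and Sutton (2024) to asynchronous iterations. In those applications it refines the description of iterates already assumed or proved to be bounded. Here it is applied near infinity to establish boundedness. Step 3 is the classical argument of Kushner and Clark. Our counterexamples use the observation of Pemantle (1991) that noise carries an urn process past a one-sided equilibrium whose attraction is strong enough.

Our criterion complements the nonexpansive and Borkar–Meyn criteria. Where those apply, they allow all Robbins–Monro stepsizes. Section 4 shows that outside the range (4) some additional hypothesis is unavoidable.

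## 2. Shadowing and boundedness lemmas

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and let

$$\mu(A)=\lim_{s\downarrow0}\frac{\|I+sA\|-1}{s}$$

be the associated logarithmic norm of a matrix. It is convex and satisfies $|\mu(A)|\le\|A\|$. For the Euclidean norm it is the largest eigenvalue of $(A+A^{\mathsf T})/2$. A Lipschitz field $h$ has a Jacobian $Dh$ almost everywhere and a flow $\Phi_t$ defined for all real $t$.

**Definition 2.1.** *Let $0\le a\le b$. A Lipschitz field $h$ is of type $(a,b)$ if for every $\delta>0$ there is an $R$ such that*

$$\mu(Dh(x))\le a+\delta,\qquad \mu(-Dh(x))\le b+\delta$$

*for almost every $x$ with $\|x\|>R$.*

The Lipschitz constant of $h$ at infinity is $\operatorname{ess\,lim\,sup}_{\|x\|\to\infty}\|Dh(x)\|$. If it is at most $L_\infty$, then $h$ is of type $(L_\infty,L_\infty)$. If $h=T-I$ with $T$ nonexpansive, then $h$ is of type $(0,2)$.

**Assumption 2.1.** *The stepsizes are positive, $\sum_k\gamma(k)=\infty$, and $\sum_k\gamma(k)^2<\infty$.*

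*Remark* 2.1. For nonincreasing stepsizes, $\rho=1/(2c)$, where $c=\limsup_k t_k/\log k\in[0,\infty]$. Indeed, if $r>0$ and $S(r)<\infty$, the Cauchy–Schwarz inequality gives

$$e^{rt_k}-1\le C\sum_{j<k}\gamma(j)e^{rt_j}\le C\sqrt{kS(r)},$$

so $2rc\le1$. Conversely, if $c<\infty$, then $\gamma(k)\le t_k/k=O(\log k/k)$, so $S(r)<\infty$ whenever $2rc<1$. With $a=b=L_\infty$, this turns (4) into the condition in the abstract.

We divide time into blocks. Put $k_0=0$, $k_{m+1}=\min\{k:t_k\ge t_{k_m}+1\}$, and $s_m=t_{k_m}$. The lengths $s_{m+1}-s_m$ are bounded and at least 1. Let $I_m=\{k_m,\dots,k_{m+1}\}$, and for a sequence satisfying (1) define

$$z_m=x^{k_m},\qquad N_m=1+\|z_m\|,\qquad y_m(t)=\Phi_{t-s_m}(z_m),\qquad \varepsilon_m=\max_{k\in I_m}\|x^k-y_m(t_k)\|.$$

The letter $C$ denotes finite constants independent of the time indices.

**Assumption 2.2.** *The field $h$ is of type $(a,b)$, and there are $\theta\in[0,1]$ and $r\in(b+\theta a,\rho)$ such that*

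$$\max_{k\in I_m}\Big\|\sum_{j=k_m}^{k-1}\gamma(j)w^j\Big\|\le Ce^{-rs_m}N_m^\theta\qquad\text{for all }m.\tag{5}$$

Fix $\delta>0$ so small that $a'=a+\delta$ and $b'=b+\delta$ satisfy

$$\beta:=r-\theta a'>b',$$

and let $R$ be the corresponding radius in Definition 2.1. Note that $r\ge\beta>b'\ge a'>0$.

**Lemma 2.1.** (a) *There is a $C_0\ge1$ such that $\|\Phi_t(x)\|+C_0\le e^{a't}(\|x\|+C_0)$ for all $x$ and all $t\ge0$.*

(b) *Let $y,\tilde y$ be solutions of* (2) *with $\|y(t)\|>R+1$ on $[s,s']$. If*

$$d:=e^{b'(s'-s)}\|y(s')-\tilde y(s')\|<1,$$

*then $\|y(t)-\tilde y(t)\|\le d$ on $[s,s']$.*

*Proof.* The set $\mathcal M$ of matrices with $\|A\|\le\operatorname{Lip}(h)$, $\mu(A)\le a'$, and $\mu(-A)\le b'$ is compact and convex. Suppose that the segment from $x$ to $\tilde x$ lies in $\{\|\cdot\|>R\}$. Mollifying $h$, integrating along the segment, and passing to the limit, we obtain

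$$h(x)-h(\tilde x)=A(x-\tilde x)\quad\text{for some }A\in\mathcal M.\tag{6}$$

For $\|x\|>R+1$, take $\tilde x=(R+1)x/\|x\|$. Then $h(x)=Ax+O(1)$. Hence the right derivative of $\|y(t)\|$ along any solution is at most $a'\|y(t)\|+C$, which gives (a).

In (b), equation (6) applies to $y(t)$ and $\tilde y(t)$ as long as their distance is at most 1. In reversed time this distance therefore grows at exponential rate at most $b'$. Since $d<1$, it never reaches 1 on $[s,s']$. □

**Lemma 2.2.** *Under Assumptions* 2.1 *and* 2.2,

$$\varepsilon_m\le Ce^{-rs_m}N_m,\qquad N_m\le Ce^{a's_m},\qquad \varepsilon_m\le Ce^{-\beta s_m}.$$

*Proof.* On the $m$th block we have $1+\|y_m(t)\|\le CN_m$, and so

$$y_m(t_{k+1})=y_m(t_k)+\gamma(k)h(y_m(t_k))+O\big(\gamma(k)^2N_m\big).$$

The sum of $\gamma(k)^2$ over the block is at most $S(r)e^{-2rs_m}$. Subtracting from (1), summing, and using (5) and the discrete Gronwall inequality, we get

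$$\varepsilon_m\le C\big(e^{-rs_m}N_m^\theta+e^{-2rs_m}N_m\big).\tag{7}$$

This gives the first bound. Together with Lemma 2.1(a), it yields

$$\|z_{m+1}\|+C_0\le e^{a'(s_{m+1}-s_m)}\big(1+Ce^{-rs_m}\big)\big(\|z_m\|+C_0\big).$$

Since $s_m\ge m$, the product of the middle factors converges, and the second bound follows. Substituting it in (7) and using $2r-a'>r\ge\beta$ gives the third. □

**Lemma 2.3.** *Let Assumptions* 2.1 *and* 2.2 *hold, and suppose that $\|z_m\|\to\infty$. Then the sequence $\{\Phi_{-s_l}(z_l)\}$ is bounded. Each of its limit points is the initial value of a solution $y$ of* (2) *with*

$$\|y(t)\|\to\infty,\qquad \|x^k-y(t_k)\|=O(e^{-\beta t_k}).$$

*Proof.* Let $\bar\varepsilon_m=Ce^{-\beta s_m}$ be the bound of Lemma 2.2, and put

$$d_m=\sum_{j\ge m}e^{b'(s_{j+1}-s_m)}\bar\varepsilon_j.$$

Since $\beta>b'$,

$$d_m=O(e^{-\beta s_m}),\qquad d_m=e^{b'(s_{m+1}-s_m)}(\bar\varepsilon_m+d_{m+1}).\tag{8}$$

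The backward flow over bounded times maps bounded sets to bounded sets. Hence the minimum of $\|y_m(t)\|$ over $[s_m,s_{m+1}]$ tends to infinity. Choose $m_0$ so that, for $m\ge m_0$, this minimum exceeds $R+1$ and $d_m<1$.

For $l>m_0$, let $y$ be the solution with $y(s_l)=z_l$. We claim that

$$\|y(t)-y_m(t)\|\le d_m,\qquad t\in[s_m,s_{m+1}],\quad m_0\le m<l.\tag{9}$$

Suppose that $\|y(s_{m+1})-z_{m+1}\|\le d_{m+1}$, as is the case for $m=l-1$. Then

$$\|y(s_{m+1})-y_m(s_{m+1})\|\le d_{m+1}+\bar\varepsilon_m.$$

Lemma 2.1(b) and (8) give (9) for this $m$, and in particular $\|y(s_m)-z_m\|\le d_m$. The claim follows by backward induction.

As $l$ varies, the values $y(s_{m_0})$ stay in a fixed ball, so the values $y(0)=\Phi_{-s_l}(z_l)$ are bounded. By continuity of the flow, the solution starting from any limit point satisfies (9) for all $m\ge m_0$. Both conclusions follow. □

A compact set $\mathcal A$ is *globally asymptotically stable* if it is Lyapunov stable and attracts every solution. We use the standard fact that the attraction is then uniform on bounded sets. The main case is $\mathcal A=\{x^*\}$.

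**Proposition 2.1.** *Let Assumptions* 2.1 *and* 2.2 *hold, and let* (2) *have a globally asymptotically stable compact set $\mathcal A$. Then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,\mathcal A)\to0$.*

*Proof.* No solution tends to infinity. By Lemma 2.3, some ball $B$ contains $z_m$ for infinitely many $m$. Enlarge $B$ so that it contains the 1-neighborhood of $\mathcal A$. Given $\eta\in(0,1)$, choose an integer $J\ge1$ such that $\Phi_t(B)$ lies within $\eta/2$ of $\mathcal A$ for all $t\ge J$.

Since $\varepsilon_m\to0$ and the flow is uniformly Lipschitz over bounded times, all large $m$ satisfy

$$\|x^k-\Phi_{t_k-s_m}(z_m)\|<\eta/2,\qquad k_m\le k\le k_{m+2J}.$$

Take such an $m$ with $z_m\in B$. Then $x^k$ is within $\eta$ of $\mathcal A$ for $k_{m+J}\le k\le k_{m+2J}$. In particular $z_{m+J}\in B$, and the argument can be repeated from $m+J$, $m+2J$, and so on. □

## 3. Convergence theorems for stochastic approximation

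### 3.1. The synchronous case

Let $\{\mathcal F^k\}$ be a filtration, and let $x^0$ be fixed.

**Assumption 3.1.** *The vector $w^k$ is $\mathcal F^{k+1}$-measurable, and for some $K<\infty$ and $\theta\in[0,1]$,*

$$E[w^k\mid\mathcal F^k]=0,\qquad E[\|w^k\|^2\mid\mathcal F^k]\le K(1+\|x^k\|)^{2\theta}.$$

The case $\theta=0$ is bounded variance. The case $\theta=1$ is the usual hypothesis in reinforcement learning.

**Proposition 3.1.** *Let Assumptions* 2.1 *and* 3.1 *hold, let $h$ be of type $(a,b)$, and suppose that $\rho>b+\theta a$. If* (2) *has a globally asymptotically stable compact set $\mathcal A$, then w.p.*1 *the iterates* (1) *are bounded and converge to $\mathcal A$.*

*Proof.* Fix $r\in(b+\theta a,\rho)$. By Minkowski's inequality,

$$E[(1+\|x^{k+1}\|)^2\mid\mathcal F^k]\le(1+C\gamma(k))^2(1+\|x^k\|)^2.$$

Therefore

$$E[(1+\|x^k\|)^2\mid\mathcal F^{k_m}]\le CN_m^2,\qquad k\in I_m.\tag{10}$$

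Let $\Delta_m$ be the left side of (5). Doob's inequality, Jensen's inequality, and (10) give

$$E[\Delta_m^2\mid\mathcal F^{k_m}]\le CN_m^{2\theta}\sum_{k=k_m}^{k_{m+1}-1}\gamma(k)^2.$$

Hence

$$E\sum_m e^{2rs_m}N_m^{-2\theta}\Delta_m^2\le CS(r)<\infty.$$

Thus (5) holds w.p.1 with a random constant, and Proposition 2.1 applies. □

### 3.2. Asynchronous updates and Markov data

We treat both cases through the iteration

$$x^{k+1}=x^k+\sum_{i=1}^{M}\alpha_i(k)\big(f_i(x^k)+w_i^k\big),\qquad h=\sum_{i=1}^Mf_i.\tag{11}$$

Here each $f_i:\mathbb R^n\to\mathbb R^n$ is Lipschitz, each $\alpha_i(k)\ge0$ is $\mathcal F^k$-measurable, and each vector sequence $\{w_i^k\}$ satisfies Assumption 3.1 with $\theta=1$.

**Assumption 3.2.** *The field $h$ is of type $(a,b)$, and there is an $r\in(a+b,\rho)$ such that w.p.*1*, for every $i$,*

$$\sup_k\frac{\alpha_i(k)}{\gamma(k)}<\infty,\qquad \max_{k\in I_m}\Big|\sum_{j=k_m}^{k-1}\big(\alpha_i(j)-\gamma(j)\big)\Big|=O(e^{-rs_m}).\tag{12}$$

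**Proposition 3.2.** *Let Assumptions* 2.1 *and* 3.2 *hold. If* (2) *has a globally asymptotically stable compact set $\mathcal A$, then w.p.*1 *the iterates* (11) *are bounded and converge to $\mathcal A$.*

*Proof.* Iteration (11) has the form (1) with

$$\gamma(k)w^k=\sum_i\alpha_i(k)w_i^k+\sum_i\big(\alpha_i(k)-\gamma(k)\big)f_i(x^k).\tag{13}$$

Fix an integer $J$, and stop the iteration at the first $k$ for which some $\alpha_i(k)$ exceeds $J\gamma(k)$. Almost every path is never stopped once $J$ is large enough, so we may use moment bounds for the stopped process.

The stopped process satisfies (10). As in Proposition 3.1, the partial sums over $I_m$ of the first term in (13) are $O(e^{-rs_m}N_m)$ w.p.1.

Let $\Lambda_m=\sum_{k=k_m}^{k_{m+1}-1}\|x^{k+1}-x^k\|$. By (10), $E[\Lambda_m\mid\mathcal F^{k_m}]\le CN_m$. The Borel–Cantelli lemma then gives $\Lambda_m\le m^2N_m$ for all large $m$. Summation by parts and (12) give

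$$\max_{k\in I_m}\Big\|\sum_{j=k_m}^{k-1}\big(\alpha_i(j)-\gamma(j)\big)f_i(x^j)\Big\|\le Ce^{-rs_m}(N_m+\Lambda_m).\tag{14}$$

Since $m\le s_m$, condition (5) holds with $\theta=1$ and any exponent in $(a+b,r)$. Proposition 2.1 applies. □

Consider the asynchronous model of Borkar (1998) without delays. A set $Y^k$ of components is updated at time $k$. Component $i$ uses the stepsize $\gamma(\nu(k,i))$, where $\nu(k,i)$ counts its updates before time $k$. This is (11) with $f_i=h_ie_i$, where $e_i$ is the $i$th coordinate vector, and

$$\alpha_i(k)=\gamma(\nu(k,i))I(i\in Y^k),\qquad \sum_{j<k}\alpha_i(j)=t_{\nu(k,i)}.$$

For $h$ of type $(a,b)$, Assumption 3.2 holds in each of the following cases.

1. The stepsizes are $\gamma(k)=c/(k+1)$, and w.p.1 $\nu(k,i)/k=p_i+O(k^{-\eta})$ with $p_i>0$, where $c(a+b)<\eta\le1/2$. Indeed, $t_{\nu(k,i)}-t_k=c\log p_i+O(e^{-\eta t_k/c})$.
2. The stepsizes are $\gamma(k)=c/((k+2)\log(k+2))$ with $c(a+b)<1$, and w.p.1 $\liminf_k\nu(k,i)/k>0$. Indeed, $\rho=\infty$ and $t_k-t_{\nu(k,i)}=O(1/\log k)=O(e^{-t_k/c})$.

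In the second case Borkar's conclusion holds with no boundedness assumption, and the update frequencies need not converge.

Next let $\{\xi^k\}$ be an irreducible finite Markov chain with stationary distribution $\pi$, and consider

$$x^{k+1}=x^k+\frac{c}{k+1}H(x^k,\xi^k),\tag{15}$$

where each $H(\cdot,i)$ is Lipschitz. Take $f_i=\pi_iH(\cdot,i)$ and $\alpha_i(k)=\gamma(k)I(\xi^k=i)/\pi_i$. By the law of the iterated logarithm and summation by parts, the maximum in (12) is $O(k_m^{-\eta})$ for every $\eta<1/2$. Thus Assumption 3.2 holds when $2c(a+b)<1$.

## 4. Necessity of the stepsize condition

In this section $\|\cdot\|$ is the sup-norm.

**Proposition 4.1.** *Let Assumption* 2.1 *hold, let $0\le a\le b$ and $\theta\in[0,1]$, and suppose that $\rho\le b+\theta a$. For every $\epsilon\in(0,1)$ there are a Lipschitz field $h$ on $\mathbb R^3$, an initial point, and noise satisfying Assumption* 3.1 *such that:*

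1. *the origin is a globally asymptotically stable equilibrium of* (2);
2. *almost everywhere, $Dh(x)$ is a diagonal matrix with entries in $[-b,a]$, plus a matrix whose norm is at most $\epsilon$ and tends to zero as $\|x\|\to\infty$;*
3. *$P(\|x^k\|\to\infty)\ge1-\epsilon$.*

*If $\rho\le b$, the noise can be taken bounded and i.i.d.*

By property 2, $h$ is of type $(a,b)$ in every $\ell_p$ norm, and its Lipschitz constant at infinity is at most $b$.

The construction places barriers along the first two coordinates. Solutions of the ODE cannot cross them, but the iterates can. The two coordinates take turns: while one waits at a barrier, the other grows, which permits a larger noise variance. The third coordinate is a slow clock that eventually sends every blocked solution back to the origin.

If $\rho\le b$, replace $\theta$ by 0. Otherwise $\theta a\le b<\rho$. In either case

$$S(\theta a)<\infty,\qquad S(\tilde b+\theta a)=\infty\quad\text{for all }\tilde b>b.\tag{16}$$

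Let $\{\xi^k\}$ be i.i.d. uniform on $[-1,1]$, let $\mathcal F^k=\sigma(\xi^0,\dots,\xi^{k-1})$, and put

$$U^k=\sum_{j<k}\gamma(j)e^{\theta at_j}\xi^j.$$

By (16), $U^k$ converges w.p.1 to a limit $U^\infty$. Choose $D$ so that the event $\Omega_0=\{\sup_k|U^k|\le D\}$ has probability at least $1-\epsilon/2$.

Let $\delta_m=\epsilon/(4m)$, $a_m=a+\delta_m$, and $b_m=b+\delta_m$. For barriers $3=B_1=B_2<B_3<B_4<\cdots$, to be chosen below, define the tents

$$g_m(v)=\big[\min\{a_m(v-B_m),\ b_m(B_{m+2}-v)\}\big]^+.$$

Let $i(m)=1$ for odd $m$ and $i(m)=2$ for even $m$. The function

$$G_m(v)=\sum_{j<m,\ i(j)=i(m)}g_j(v)+a_m(v-B_m)^+$$

depends only on $B_1,\dots,B_m$. Define

$$v_m^{k+1}=v_m^k+\gamma(k)\big(G_m(v_m^k)+e^{\theta at_k}\xi^k\big),\qquad v_m^0=D+4.\tag{17}$$

**Lemma 4.1.** *For any choice of $B_1,\dots,B_m$, we have $e^{-at_k}v_m^k\to\infty$ almost surely on $\Omega_0$.*

*Proof.* Write $v^k=v_m^k$. Since $G_m\ge0$, the sequence $v^k-U^k$ is nondecreasing. Thus $v^k$ has a limit in $(-\infty,\infty]$, and on $\Omega_0$ this limit is at least 4. A finite limit must be a zero of $G_m$, because $\sum_k\gamma(k)=\infty$. On $\Omega_0$ it is therefore one of finitely many barriers $B>3$. Just to the left of such a barrier, $G_m(v)=\tilde b(B-v)$ for some $\tilde b>b$.

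We show that the event $F=\{v^k\to B\}$ is null. If $v^k\ge B$ and $U^\infty>U^k$, then the limit exceeds $B$. The variable $U^\infty-U^k$ is symmetric, has no atoms, and is independent of $\mathcal F^k$. Hence

$$P(F\mid\mathcal F^k)\le1/2\quad\text{on }\{v^k\ge B\}.$$

By Lévy's zero–one law, almost surely on $F$ we have $v^k<B$ for all large $k$.

Choose $k'$ so that $\tilde b\gamma(k)<1$ for $k\ge k'$, and put

$$\Pi_k=\prod_{j=k'}^{k-1}(1-\tilde b\gamma(j))\le Ce^{-\tilde bt_k},\qquad c_k=\frac{\gamma(k)e^{\theta at_k}}{\Pi_{k+1}}.$$

Almost surely on $F$, for all large $k$,

$$0>\frac{v^{k+1}-B}{\Pi_{k+1}}=\frac{v^k-B}{\Pi_k}+c_k\xi^k.$$

So the partial sums of $\sum_kc_k\xi^k$ are bounded above on $F$. If $P(F)>0$, Kolmogorov's zero–one law and symmetry would make them bounded w.p.1. But $\sum_kc_k^2=\infty$ by (16), so the Paley–Zygmund inequality shows that they are not even bounded in probability. Hence $P(F)=0$.

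Therefore $v^k\to\infty$ almost surely on $\Omega_0$. There the quantity $\tilde v^k=v^k-U^k-B_m-D$ is eventually positive and satisfies $\tilde v^{k+1}\ge(1+a_m\gamma(k))\tilde v^k$. Since $\sum_k\gamma(k)^2<\infty$, it is eventually at least a positive multiple of $e^{a_mt_k}$, and $a_m>a$. □

*Proof of Proposition* 4.1. We proceed in four steps.

*Step* 1: *choice of the barriers.* We choose times and barriers in the order $K_1,K_2,B_3,K_3,B_4,K_4,\dots$. Once $B_1,\dots,B_m$ are fixed, Lemma 4.1 provides a time $K_m$, larger than the preceding ones, such that

$$v_m^k\ge e^{at_k}+B_m+2D\qquad\text{for all }k\ge K_m\tag{18}$$

holds on $\Omega_0$ outside an event of probability at most $\epsilon2^{-m-1}$.

Once $K_{m+1}$ is fixed, the variables $v_m^k$ with $k\le K_{m+1}$ have a deterministic upper bound, because $|\xi^k|\le1$. Choose $B_{m+2}\ge B_{m+1}+1$ so large that the peak of $g_m$ lies to the right of this bound.

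For $i=1,2$, let $\bar x_i^k$ be generated by (17) with $G_m$ replaced by $\sum_{j:\,i(j)=i}g_j$. For $i=i(m)$, this function agrees with $G_m$ to the left of the peak of $g_m$. Hence

$$\bar x_{i(m)}^k=v_m^k\qquad\text{for }k\le K_{m+1}.$$

Let $\Omega_1$ be the part of $\Omega_0$ on which (18) holds for all $m$. Then $P(\Omega_1)\ge1-\epsilon$. On $\Omega_0$, neither coordinate ever falls below 4, or more than $2D$ below one of its earlier values. Thus on $\Omega_1$,

$$\max\{\bar x_1^k,\bar x_2^k\}\ge e^{at_k}\quad(k\ge K_1),\qquad \bar x_{i(m)}^k\ge B_m+1\quad(k\ge K_m).\tag{19}$$

In particular, there are deterministic numbers $\lambda_k\ge4$ with $\lambda_k\to\infty$ such that $\bar x_1^k,\bar x_2^k\ge\lambda_k$ on $\Omega_1$.

*Step* 2: *the field.* Define

$$Z=\bigcup_k\{x:\ x_1\ge\lambda_k,\ x_2\ge\lambda_k,\ |x_3|\le t_k\},$$

$$\psi(x)=\min\{1,\operatorname{dist}(x,Z)\},\qquad \chi(x)=\min\big\{1,(\max\{|x_1|,|x_2|\}-1)^+\big\}.$$

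Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$. Let $R_m$ be a deterministic bound on $|\bar x_1^k|$, $|\bar x_2^k|$, and $t_k$ for $k\le K_{m+2}$. Choose $\zeta_m:[0,\infty)\to[0,1]$ with compact support, equal to 1 on $[0,R_m]$, and satisfying $\operatorname{Lip}(\zeta_m)\max g_m\le\delta_m$. For a small $\kappa\in(0,1]$, set

$$h_i(x)=\sum_{m:\,i(m)=i}\zeta_m(\|x\|)g_m(x_i)-\kappa\,\frac{\psi(x)\operatorname{sat}(x_i)}{1+\|x\|},\qquad i=1,2,$$

$$h_3(x)=\kappa\,\frac{\chi(x)-(1-\chi(x))\operatorname{sat}(x_3)}{1+\|x\|}.$$

The sums are locally finite, and the supports of the tents in each sum have disjoint interiors. The $m$th term contributes to its row of $Dh$ a diagonal entry in $[-b,a]$ and a remainder of $\ell_1$ norm at most $2\delta_m$. Each term has compact support, so only large $m$ contribute when $\|x\|$ is large. The terms containing $\kappa$ contribute $O(\kappa/(1+\|x\|))$. For small $\kappa$ this proves property 2, and it shows that $h$ is Lipschitz.

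*Step* 3: *stability of the ODE.* On the plane $x_{i(m)}=B_m$ we have $h_{i(m)}\le0$. Since $h$ is Lipschitz, the half-space $x_{i(m)}\le B_m$ is forward invariant. Also $h_i\ge0$ when $x_i\le0$, for $i=1,2$. Hence $x_1$ and $x_2$ are bounded along every solution.

Suppose that $\max\{|x_1|,|x_2|\}\ge2$ for all time. Then $\dot x_3=\kappa/(1+\|x\|)$, so $x_3\to\infty$. Only finitely many tents meet the range of $x_1$ and $x_2$, and their cutoffs eventually vanish. Since $\lambda_k\to\infty$, we also have $\psi=1$ eventually. From then on $dx_i/dx_3=-\operatorname{sat}(x_i)$, so $x_1,x_2\to0$. This is a contradiction.

Every solution therefore enters the region $\max\{|x_1|,|x_2|\}<2$, where the tents vanish and $\psi=1$. Introduce the time $d\tau=\kappa\,dt/(1+\|x\|)$. In this region $dx_i/d\tau=-\operatorname{sat}(x_i)$ for $i=1,2$, so the solution stays there. Since $|h_3|\le1$, we have $\tau\to\infty$, and so $x_1,x_2\to0$. Eventually $\chi=0$, and then $x_3\to0$ as well. On the unit cube $h(x)=-\kappa x/(1+\|x\|)$, so the origin is Lyapunov stable. This proves property 1.

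*Step* 4: *divergence.* Take $x^0=(D+4,D+4,0)$ and

$$w^k=\xi^k\Big(\min\big\{e^{at_k},\ e^{at_{K_1}}(1+\|x^k\|)\big\}\Big)^{\theta}\,(1,1,0).$$

Assumption 3.1 holds, and the noise is bounded and i.i.d. when $\theta=0$. On every path $|x_3^k|\le t_k$.

We show by induction that $(x_1^k,x_2^k)=(\bar x_1^k,\bar x_2^k)$ on $\Omega_1$. Suppose that this holds at time $k$. Then $x^k\in Z$, so $\psi(x^k)=0$. If $g_m(x^k_{i(m)})\ne0$, then $k<K_{m+2}$ by (19), so $\zeta_m(\|x^k\|)=1$. Again by (19), the minimum in the definition of $w^k$ equals $e^{at_k}$. The two recursions therefore take the same step. Thus $\|x^k\|\ge\lambda_k\to\infty$ on $\Omega_1$. □

*Remark* 4.1. Take $a=\theta=0$, $b=2$, and any stepsizes with $\rho\le2$, such as $1/(k+1)$. Then $T=I+h$ has sup-norm Lipschitz constant at most $1+\epsilon$, and at most 1 at infinity. The noise is additive, bounded, and i.i.d. So nonexpansiveness in the theorem of Abounadi, Bertsekas, and Borkar cannot be relaxed even this far, although global asymptotic stability is retained.

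## 5. Analysis of damped iterations and Q-learning

Since (4) involves $h$ only near infinity, it can be enforced by slowing the algorithm down there. For $R_0>0$ and $q>0$, let

$$\phi(x)=\max\{1,\|x\|/R_0\}^{-q},$$

and consider

$$x^{k+1}=x^k+\gamma(k)\phi(x^k)\big(h(x^k)+w^k\big).\tag{20}$$

**Proposition 5.1.** *Let Assumption* 2.1 *hold with $\rho>0$; for example, let $\gamma(k)=c/(k+1)$ with any $c>0$. Let $h$ be locally Lipschitz and let $\{w^k\}$ be a martingale difference sequence. Suppose that, for some $p\in[0,q)$,*

$$\|Dh(x)\|\le K(1+\|x\|)^p\ \text{ a.e.},\qquad E[\|w^k\|^2\mid\mathcal F^k]\le K(1+\|x^k\|)^{2p+2}.$$

*If* (2) *has a globally asymptotically stable compact set $\mathcal A$, then w.p.*1 *the iterates* (20) *are bounded and converge to $\mathcal A$.*

*The same holds for* (11) *with its increment multiplied by $\phi(x^k)$, provided that each $f_i$ is locally Lipschitz, each $f_i$ and $w_i^k$ satisfies the bounds above, and* (12) *holds w.p.*1 *for some $r\in(0,\rho)$.*

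*Proof.* We have $\|h(x)\|\le C(1+\|x\|)^{p+1}$, and almost everywhere $\|\nabla\phi(x)\|\le C(1+\|x\|)^{-q-1}$. Hence

$$\|D(\phi h)(x)\|\le C(1+\|x\|)^{p-q}.$$

Thus $\phi h$ is Lipschitz and of type $(0,0)$. The noise $\phi(x^k)w^k$ satisfies Assumption 3.1 with $\theta=1$.

The equation $\dot x=\phi(x)h(x)$ is a time change of (2). Each forward orbit of (2) is bounded, so $\phi$ is bounded away from zero on it and the whole orbit is traversed. Hence $\mathcal A$ remains globally asymptotically stable, and Proposition 3.1 applies. For the last assertion, apply the same estimate to each $f_i$ and use Proposition 3.2. □

If $h$ is Lipschitz and Assumption 3.1 holds, any $q>0$ will do, and the Lipschitz constant need not be known. If $\mathcal A$ lies in the open ball of radius $R_0$, the damping acts only finitely many times.

Other stabilizing devices are known. Expanding truncations (Chen (2002)) reset the iterate when it becomes large. The stepsize adaptation of Kamal (2012) relies on a suitable Lyapunov function. Iteration (20) has no resets, and its design uses only a bound on the degree of growth.

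Consider now Q-learning for a finite stochastic shortest path problem with costs $g(i,u,j)$ and terminal state 0. Let $Q_x(i,u)$ be an approximation to the Q-factors with parameter $x\in\mathbb R^n$, and let $Q_x(0,\cdot)=0$. Assume that $Q_x$ is twice continuously differentiable in $x$, with polynomially bounded derivatives. Neural networks with tanh or softplus activations are examples.

Transitions $\xi^k=(i_k,u_k,j_k)$ are generated by a fixed randomized policy, with restarts at termination. We assume that they form an irreducible Markov chain, with stationary distribution $\pi$. Put

$$H\big(x,(i,u,j)\big)=\nabla_xQ_x(i,u)\Big(g(i,u,j)+\min_vQ_x(j,v)-Q_x(i,u)\Big),$$

and let $h=\sum_\xi\pi_\xi H(\cdot,\xi)$. Each $H(\cdot,\xi)$ is locally Lipschitz, with Jacobian $O((1+\|x\|)^p)$ for some $p\ge0$.

**Proposition 5.2.** *Let $q>p$ and $c>0$. If the ODE* (2) *for this $h$ has a globally asymptotically stable compact set $\mathcal A$, then w.p.*1 *the iterates*

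$$x^{k+1}=x^k+\frac{c}{k+1}\phi(x^k)H(x^k,\xi^k)$$

*are bounded and converge to $\mathcal A$.*

*Proof.* Condition (12) was verified after (15) for every $r\in(0,1/(2c))$. Apply Proposition 5.1. □

With function approximation the ODE need not be stable, so that hypothesis has to be checked in each application. It may be checked by any method, and no separate analysis of boundedness is then required.

## 6. Some extensions

Proposition 4.1 shows that (4) is sharp for a class of fields. For iteration (11) without martingale noise, we can also give necessary and sufficient conditions for an individual field.

Let $w_i^k=0$, and let the $\alpha_i(k)$ be fixed sequences, such as those obtained from one realization of the data in (15). Assume that

$$\sum_i\alpha_i(k)\operatorname{Lip}(f_i)\le\tfrac12\qquad\text{for all }k.\tag{21}$$

Under Assumptions 2.1 and 3.2 this is automatic for large $k$. We call any sequence satisfying (11) a *run*. Let $E_{\rm alg}$ be the set of initial points of runs that tend to infinity, and let $E_{\rm ode}$ be the corresponding set for (2).

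**Proposition 6.1.** *In this setting, let Assumptions* 2.1 *and* 3.2 *and condition* (21) *hold.*

(a) *There is a ball that contains each run from some time on if and only if* (2) *has a globally asymptotically stable compact set.*

(b) *Suppose also that each $f_i$ is continuously differentiable with Lipschitz Jacobian. Then $E_{\rm alg}$ has Lebesgue measure zero if and only if $E_{\rm ode}$ does.*

*Proof.* By (21), each step is a homeomorphism of $\mathbb R^n$, and hence so is the map

$$W_l:\ x^0\mapsto\Phi_{-s_l}(z_l).$$

Within a block, $1+\|x^k\|$ changes by at most a bounded factor in either direction, and $\Lambda_m\le CN_m$. By (14), every run satisfies Assumption 2.2 with $\theta=1$. By (7),

$$\varepsilon_m\le Ce^{-rs_m}N_m,\qquad N_m\le CN_{m+1},\tag{22}$$

with constants that do not depend on the run.

We first reverse Lemma 2.3. Let $y$ be a solution with $\liminf_t\|y(t)\|>R+1$. By Lemma 2.1(a) and (22), every run with $\|z_{m+1}-y(s_{m+1})\|\le1$ satisfies

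$$N_m\le Ce^{a's_m},\qquad \varepsilon_m\le\bar\varepsilon_m:=Ce^{-\beta s_m}.$$

Define $d_m$ from these $\bar\varepsilon_m$ as before. Choose $m_0$ so that $d_m<1$ for $m\ge m_0$ and $\|y(t)\|>R+1$ for $t\ge s_{m_0}$. The run starting at $W_l^{-1}(y(0))$ has $z_l=y(s_l)$, and the backward induction of Lemma 2.3 proves (9) for it. Thus the sequence $\{W_l^{-1}(y(0))\}$ is bounded, and each of its limit points starts a run with $\|x^k-y(t_k)\|\to0$.

(a) Sufficiency is Proposition 2.1. Conversely, suppose that every run eventually stays in the ball of radius $R_1$ about the origin. By the preceding paragraph, every solution satisfies $\liminf_t\|y(t)\|\le\max\{R_1,R+1\}$. We now apply Theorem V.1.25 of Bhatia and Szegő (1970): if a compact set meets the $\omega$-limit set of every solution, then it is contained in a globally asymptotically stable compact set.

(b) Each $W_l$ is now a $C^1$ diffeomorphism. Let $y$ be the solution with $y(s_l)=z_l$. Liouville's formula and the expansion $\log\det(I+A)=\operatorname{tr}A+O(\|A\|^2)$ give

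$$\log\det DW_l(x^0)=\sum_{k<k_l}\sum_i\alpha_i(k)\operatorname{div}f_i(x^k)-\int_0^{s_l}\operatorname{div}h(y(t))\,dt+O(1).$$

Fix either $x^0\in E_{\rm alg}$ or $y(0)\in E_{\rm ode}$, and let $l$ vary. In both cases (9) holds, with $m_0$ independent of $l$.

Consider a block with $m_0\le m<l$. Replacing $\alpha_i(k)$ by $\gamma(k)$ changes the sum by $O(e^{-rs_m}N_m)$, by summation by parts. The resulting sum differs from the integral over the block by $O(\varepsilon_m+d_m+e^{-2rs_m}N_m)$. Both errors are $O(e^{-\beta s_m})$. The first $m_0$ blocks contribute a bounded amount. Hence the logarithm of the determinant is bounded uniformly in $l$.

Suppose that $E_{\rm ode}$ is null, and let $O\supset E_{\rm ode}$ be open. For $x\in E_{\rm alg}$, Lemma 2.3 shows that $W_l(x)\in O$ for all large $l$. The sets

$$A_J=\{x\in E_{\rm alg}:\ \det DW_l(x)\ge1/J\text{ for all }l\},\qquad J=1,2,\dots,$$

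cover $E_{\rm alg}$. Fatou's lemma and a change of variables give

$$\operatorname{vol}(A_J)\le\liminf_l\operatorname{vol}\big(A_J\cap W_l^{-1}(O)\big)\le J\operatorname{vol}(O).$$

Since $\operatorname{vol}(O)$ can be made arbitrarily small, $E_{\rm alg}$ is null. The same argument, applied to $W_l^{-1}$ and the reversed lemma, proves the converse. □

The comparison of Jacobians in (b) is modeled on the classical proof that stable foliations are absolutely continuous (Anosov (1967)).

## 7. Conclusions

For Lipschitz fields of type $(a,b)$, martingale noise of growth order $\theta$, and Robbins–Monro stepsizes, the boundedness hypothesis of the ODE method can be dropped for the whole class exactly when $\rho>b+\theta a$. In that range, a run can escape to infinity only by following a solution of the ODE that does so. Outside it, noise can carry the iterates across barriers that no solution crosses. For problems of polynomial growth, damping brings all stepsizes of order $1/k$ into the admissible range.

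Two questions remain open. Our counterexamples are Lipschitz but not smooth, and we have not determined whether bounds on higher derivatives enlarge the admissible range. We have also not treated communication delays, or Markov data whose transition probabilities depend on the iterate.
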